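\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Non-zero-sum Dynkin games and game options in discrete time with static risk measures: when do equilibria exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents choose stopping times with values in a finite grid, in a Brownian--Poisson filtration. Each minimizes the time-$0$ risk of a bounded payoff. The risk measures are uniformly continuous in probability on bounded sets, and need not be time-consistent. We call a pair of risk measures solvable if all such games have $\eps$-equilibria for all $\eps>0$. We first show that a uniformly strictly monotone risk measure forms a solvable pair with every other one if and only if it is time-consistent. In the Brownian case, under the usual domination condition, this characterizes the risk measures induced by BSDEs. We then show that a pair of law-invariant convex risk measures is solvable if and only if one of them is entropic or both are quasi-convex under mixtures. Thus two Expected Shortfalls never form a solvable pair. Game options behave differently. If the buyer and the seller use Expected Shortfall with tail probabilities $\alpha,\beta\in(0,1)$, then every Bermudan game option has an exact Nash equilibrium in stopping times if and only if $\alpha+\beta\le 1$. The existence part of this last result holds for any filtration and integrable payoffs.
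\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs), whose non-linear theory goes back to Pardoux and Peng \cite{PP}, supply the standard examples of time-consistent risk measures (cf.\ \cite{CHMP}, \cite{RG}). Many risk measures used in practice, such as Expected Shortfall, depend only on the law of the position. The two families hardly meet: by a theorem of Kupper and Schachermayer \cite{KS}, law invariance and time consistency essentially leave only the entropic risk measures.

Stopping games originate with Dynkin \cite{Dynkin}, and entered finance with the game options of Kifer \cite{Kifer}. For non-zero-sum games with linear expectations we refer to \cite{SS}, \cite{HZ} and \cite{LS}. Grigorova and Quenez \cite{GQ} proved that a game with finitely many exercise dates has a Nash equilibrium when both risk measures are induced by BSDEs. Their theorem was extended in \cite{GQY} to abstract families of consistent evaluations. Exponential indifference values are treated in \cite{Kuhn} and \cite{KK}. In each of these existence theorems both agents are time-consistent.

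In the present paper we ask for which risk measures the conclusion of \cite{GQ} holds. Each agent is given only a static risk measure and commits at time $0$ to a stopping time with values in a finite grid. The filtration is that of \cite{GQ}, and the risk measures are uniformly continuous in probability on bounded sets. A pair of risk measures is called \emph{solvable} if every such game with bounded payoffs has an $\eps$-equilibrium for every $\eps>0$. We obtain three results.

\begin{enumerate}
\item \emph{A converse to \cite{GQ}} (Theorem \ref{thm_A}). Let $\rho$ be uniformly strictly monotone. If $\rho$ is time-consistent, it forms a solvable pair with any other risk measure. If it is not, there is a game option without approximate equilibria, in which the counterparty applies Expected Shortfall to the sum of the option payoff and a bounded endowment. In the Brownian filtration, a dominated risk measure therefore forms a solvable pair with every other one exactly when it is induced by a BSDE.

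\item \emph{The law-invariant case} (Theorem \ref{thm_B}). A pair of law-invariant convex risk measures is solvable if and only if one of them is entropic or both are quasi-convex under mixtures of laws. Two utility-based shortfall risk measures form a solvable pair. Two Expected Shortfalls never do.

\item \emph{Game options} (Theorem \ref{thm_C}). In the contract which motivates \cite{GQ}, one agent pays what the other receives. Suppose that they apply Expected Shortfall to the payoff of the option, with tail probabilities $\alpha,\beta\in(0,1)$. Then all Bermudan game options have an exact Nash equilibrium if and only if $\alpha+\beta\le1$. This covers the levels used in practice, although neither agent is time-consistent and neither is quasi-convex under mixtures.
\end{enumerate}

The non-existence statements in the first two results rest on two facts about a single stopper. A time-inconsistent agent can be made to revise a stopping decision by a change of the payoff on a small disjoint event. An agent who dislikes mixtures reacts discontinuously to such changes. Coupling the two gives a game of matching pennies. For the third result we construct, backwards in time, one threshold at each decision node. The thresholds reduce the game to a game on the real line with increasing best replies.

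Several ingredients are classical. Threats taken from an auxiliary zero-sum game are used for Dynkin games by Laraki and Solan \cite{LS}. The role of quasi-concavity in probabilities for the existence of mixed equilibria is known from Crawford \cite{Crawford} and Dekel, Safra and Segal \cite{DSS}. Purification goes back to \cite{DWW}, and the method of increasing best replies to Topkis \cite{Topkis}. The variational formula of \cite{RU} has been applied to optimal stopping with one agent in \cite{BK}. The closest negative result we know is an example of K\"uhn \cite{Kuhn}, in which agents who hedge and have non-exponential utilities fail to reach an equilibrium. Huang and Zhou \cite{HuangZhou} study Dynkin games with non-exponential discounting, under a different notion of equilibrium.

Section \ref{sec_frame} fixes the notation. Section \ref{sec_one} concerns one agent. The first two results are proved in Section \ref{sec_game} and the third in Section \ref{sec_ES}. Section \ref{sec_further} comments on continuous time and on what remains open. The Appendix contains two lemmas on risk measures.

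\section{The framework}\label{sec_frame}

Let $(\cf_t)_{t\in[0,T]}$ be the completed natural filtration of a Brownian motion and an independent Poisson random measure, which may be absent. We use three of its properties:
\begin{itemize}
\item $\cf_0$ is trivial;
\item $\cf_T$ is generated by $\bigcup_{t<T}\cf_t$;
\item for $s<t$ there is an $\cf_t$-measurable uniform variable independent of $\cf_s$. In particular, $\cf_t$ is atomless for $t>0$.
\end{itemize}
We write $L^\infty=L^\infty(\cf_T)$ and work with $\phi=-\rho$, so that the agents maximize.

\begin{definition}
An \emph{evaluation} is a non-decreasing map $\phi:L^\infty\to\R$ such that $\phi(0)=0$, $\phi(\xi+c)=\phi(\xi)+c$ for $c\in\R$, and
\begin{itemize}
\item[(C)] $\phi(\xi_n)-\phi(\eta_n)\to0$ whenever $(\xi_n)$, $(\eta_n)$ are uniformly bounded and $\xi_n-\eta_n\to0$ in probability.
\end{itemize}
It is \emph{regular} if it is also uniformly strictly monotone, in the following sense:
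\begin{itemize}
\item[(S)] $P(C_n)\to0$ whenever $(\xi_n)$ is uniformly bounded, $\delta>0$ and $\phi(\xi_n+\delta\I_{C_n})-\phi(\xi_n)\to0$.
\end{itemize}
It is \emph{time-consistent} if for all $t\in[0,T]$ and $\xi\in L^\infty$ there is $\phi_t(\xi)\in L^\infty(\cf_t)$ with
\begin{equation}\label{eq_tc}
\phi(\xi\I_A+\eta\I_{A^c})=\phi(\phi_t(\xi)\I_A+\eta\I_{A^c})\quad\text{for all }A\in\cf_t,\ \eta\in L^\infty.
\end{equation}
\end{definition}

Let $\phi$ be regular and time-consistent. If $\xi\le\xi'$ on $A\in\cf_t$, then $\phi_t(\xi)\le\phi_t(\xi')$ on $A$: apply \eqref{eq_tc} and (S) to $A\cap\{\phi_t(\xi)>\phi_t(\xi')+\delta\}$. Hence $\phi_t$ is unique, monotone and local, it fixes $L^\infty(\cf_t)$, and $\phi_s\circ\phi_t=\phi_s$ for $s\le t$.

We denote by $\ce^g_{t,T}(\xi)$ the value at time $t$ of the solution of the BSDE with Lipschitz driver $g$ and terminal condition $\xi$. We write $\ce^\mu$ when $g=\mu|z|$. In the Brownian filtration, $\phi$ is \emph{dominated} if, for some $\mu>0$, $\phi(\xi)-\phi(\eta)\le\ce^\mu_{0,T}(\xi-\eta)$ for all $\xi,\eta\in L^\infty$.

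We denote by $\cl$ the set of concave law-invariant evaluations, and regard its elements also as functions of laws. We call $\phi\in\cl$ \emph{mixture quasi-concave} if its upper level sets are convex sets of laws. Here are three examples.
\begin{itemize}
\item The \emph{entropic} evaluations $-\gamma^{-1}\log\E[e^{-\gamma\xi}]$, $\gamma\in[0,\infty)$, where $\gamma=0$ stands for $\E[\xi]$. They are regular and time-consistent.
\item The shortfall evaluations $\sup\{c:\E[u(\xi-c)]\ge0\}$, where $u:\R\to\R$ is concave and strictly increasing with $u(0)=0$. They are mixture quasi-concave.
\item The tail means $\psi_\alpha(\xi)=\alpha^{-1}\int_0^\alpha q_\xi(s)\,ds$, $\alpha\in(0,1)$, where $q_\xi$ is the quantile function. The risk measure $-\psi_\alpha$ is the \emph{Expected Shortfall}.
\end{itemize}
The tail mean is not mixture quasi-concave: it equals $1$ at $\delta_1$ and at $\frac\alpha2\delta_0+(1-\frac\alpha2)\delta_2$, and is smaller at mixtures close to the second law. For integrable $\xi$ we have (cf.\ \cite{RU})
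\begin{equation}\label{eq_RU}
\alpha\psi_\alpha(\xi)=\max_{b\in\R}\big\{\E[\xi\wedge b]-(1-\alpha)b\big\}.
\end{equation}

A \emph{Dynkin game} consists, as in \cite{GQ}, of a grid $0=t_0<\dots<t_N=T$ and of adapted processes $X^i\le Y^i$ on the grid, with $X^i_T=Y^i_T$ for $i=1,2$. The agents choose stopping times $\tau_1,\tau_2$ with values in the grid and receive
\[
I^1=X^1_{\tau_1}\I_{\{\tau_1\le\tau_2\}}+Y^1_{\tau_2}\I_{\{\tau_2<\tau_1\}},\qquad
I^2=X^2_{\tau_2}\I_{\{\tau_2<\tau_1\}}+Y^2_{\tau_1}\I_{\{\tau_1\le\tau_2\}}.
\]
Agent $i$ maximizes $\phi^i(I^i)$. A \emph{game option} is the case $X^1=-Y^2=X$, $Y^1=-X^2=Y$. Agent 1 is then the buyer, agent 2 is the seller, and $I^1=-I^2=:I$.

\begin{definition}
A pair $(\tau_1,\tau_2)$ is an \emph{$\eps$-equilibrium} if no agent gains more than $\eps$ by changing his stopping time. A $0$-equilibrium is a \emph{Nash equilibrium point}. The pair $(\phi^1,\phi^2)$ is \emph{solvable} if every Dynkin game with bounded payoffs has an $\eps$-equilibrium for every $\eps>0$.
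\end{definition}

\begin{remark}\label{rem_moves}
It is convenient to split each date into two \emph{moves}. For $j=0,\dots,2N$ let $\cg_j=\cf_{t_{\lfloor j/2\rfloor}}$. Stopping at $t_k<T$ is move $2k$ for agent 1 and move $2k+1$ for agent 2; the date $T$ is move $2N$. A strategy is then a $(\cg_j)$-stopping time whose values are the agent's own moves or $2N$. The game ends at the smaller of the two chosen moves. If it ends at $j$, agent $i$ receives a $\cg_j$-measurable amount $R^i_j$.
\end{remark}

\section{Optimal stopping with a static risk measure}\label{sec_one}

\subsection{Preference reversals}

Let $0<t<t'<T$, and let $A\in\cf_t$ and $B\in\cf_{t'}$ be disjoint. Let $\zeta\in L^\infty(\cf_t)$, and let $\xi_0,\xi_1\in L^\infty(\cf_{t'})$ coincide outside $B$. An agent who may stop at time $t$ on $A$, and then receives $\zeta$ instead of $\xi_i$, maximizes
\begin{equation}\label{eq_F}
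F_i(S)=\phi(\zeta\I_S+\xi_i\I_{S^c}),\qquad S\in\cf_t,\ S\subset A.
\end{equation}
A \emph{$\delta$-maximizer} is a set at which $F_i$ is within $\delta$ of its supremum.

\begin{definition}
These data form a \emph{reversal of size $r$} for $\phi$ if $P(A)\le r$, $P(B)\le r$, and there is $\delta>0$ such that $P(S_0)\ge P(S_1)+2\delta$ for all $\delta$-maximizers $S_0$ of $F_0$ and $S_1$ of $F_1$.
\end{definition}

\begin{lemma}\label{lem_transfer}
Assume that $\phi$ has no reversal of size $r$. Consider data as above with $P(A),P(B)\le r$, and let $S_*\in\{\emptyset,A\}$. If $P(S_n)\to P(S_*)$ for every maximizing sequence $(S_n)$ of $F_0$, then $S_*$ maximizes $F_1$.
\end{lemma}

\begin{proof}
Let $S_*=A$. For each $n$ there are $\frac1n$-maximizers $S_i^n$ of $F_i$ with $P(S_1^n)>P(S_0^n)-\frac2n$. Hence $P(A\setminus S^n_1)\to0$, and $F_1(A)=\sup F_1$ by (C). For $S_*=\emptyset$, use that the data with $\xi_0$ and $\xi_1$ exchanged do not form a reversal either.
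\end{proof}

\begin{proposition}\label{prop_regular}
A regular evaluation which has no reversal of size $r$, for some $r>0$, is time-consistent.
\end{proposition}

\begin{proof}
Property \eqref{eq_tc} is trivial for $t\in\{0,T\}$. Fix $0<t<t'<T$ and $\xi\in L^\infty(\cf_{t'})$. We imitate the Hahn decomposition. The sets $A$, $A'$, $S$, $S_n$ below belong to $\cf_t$. Given $c\in\R$, call $A$ \emph{$c$-positive} if
\[
\phi(c\I_S+\eta\I_{S^c})\ge\phi(\xi\I_S+\eta\I_{S^c})\quad\text{for all }S\subset A,\ \eta\in L^\infty(\cf_{t'}),
\]
and \emph{$c$-negative} if the reverse inequalities hold. For $\xi'\in L^\infty(\cf_{t'})$ put $F^{\xi'}(S)=\phi(c\I_S+\xi'\I_{S^c})$.

\emph{Step 1. Let $P(A)\le r$, $S_*\in\{\emptyset,A\}$, and let $\xi_0,\xi_1\in L^\infty(\cf_{t'})$ coincide on $A$. If $S_*$ maximizes $F^{\xi_0}$ over the subsets of $A$, then it maximizes $F^{\xi_1}$.}

Cut $A^c$ into finitely many events of probability at most $r$, and change the payoff on one of them at a time. We may thus assume $P(\xi_0\ne\xi_1)\le r$. If $S_*=A$, replace $\xi_i$ by $\xi_i-\eps\I_A$. If $S_*=\emptyset$, replace $c$ by $c-\eps$. This leaves the payoff of $S_*$ unchanged and lowers the payoff of any $S$ by $\eps$ on $S\triangle S_*$. By (S), the modified problem satisfies the hypothesis of Lemma \ref{lem_transfer}. We apply the lemma and let $\eps\to0$.

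\emph{Step 2. Let $P(A)\le r$. If $A$ (resp.\ $\emptyset$) maximizes $F^\xi$ over the subsets of $A$, then $A$ is $c$-positive (resp.\ $c$-negative).}

Let $S\subset A$ and $\xi_1=\xi\I_S+\eta\I_{S^c}$. In the first case, let $\xi_0$ equal $c$ on $A\setminus S$ and $\xi$ elsewhere. Then $S$ maximizes $F^{\xi_0}$ over the subsets of $S$, and Step 1 gives $F^{\xi_1}(S)\ge F^{\xi_1}(\emptyset)$. In the second case, apply Step 1 on $S$ with $\xi_0=\xi$.

\emph{Step 3. For each $c$, $\Omega$ is the union of a $c$-positive set $P_c$ and a $c$-negative set.}

Both classes of sets are stable under finite unions, as one sees by switching the payoff on one piece at a time. By (C) they are stable under countable unions, so each has an essentially largest element. It therefore suffices to find a non-null set of one of the two types in any $A$ with $0<P(A)\le r$.

If $\emptyset$ maximizes $F^\xi$ over the subsets of $A$, we use Step 2. Otherwise take $S_1\subset A$ with $F^\xi(S_1)>F^\xi(\emptyset)$, and then $S_{n+1}\subset S_n$ with
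\[
F^\xi(S_{n+1})\ge\max\Big\{F^\xi(S_n),\ \sup_{S\subset S_n}F^\xi(S)-\tfrac1n\Big\}.
\]
By (C), the set $A'=\bigcap S_n$ satisfies $F^\xi(A')=\lim F^\xi(S_n)>F^\xi(\emptyset)$. So $A'$ is non-null and maximizes $F^\xi$ over its own subsets. It is $c$-positive by Step 2.

\emph{Step 4.} Let $k(\omega)=\inf\{c\in\mathbb Q:\omega\in P_c\}$, with $P_c$ the largest $c$-positive set. The sets $P_c$ increase with $c$, and $|k|\le\|\xi\|_\infty$ by monotonicity and (S). For rational $c$, the set $\{k<c\}$ is $c$-positive and $\{k>c\}$ is $c$-negative. Let $k^-<k<k^+$ be $\cf_t$-measurable, with finitely many rational values. Switching piece by piece gives
\[
\phi(k^-\I_A+\eta\I_{A^c})\le\phi(\xi\I_A+\eta\I_{A^c})\le\phi(k^+\I_A+\eta\I_{A^c}).
\]
Letting $k^\pm\to k$, we obtain \eqref{eq_tc} with $\phi_t(\xi)=k$, for $\xi,\eta\in L^\infty(\cf_{t'})$.

Now let $\xi,\eta\in L^\infty$ and $t'_n\uparrow T$. Let $k_n$ be associated as above with $\xi_n=\E[\xi|\cf_{t'_n}]$. By (C),
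\[
\phi(k_n\I_A)-\phi(k_m\I_A)=\phi(\xi_n\I_A)-\phi(\xi_m\I_A)\to0\quad(n,m\to\infty),
\]
uniformly in $A\in\cf_t$. Taking $A=\{k_n>k_m+\delta\}$ and using (S), we see that $(k_n)$ is Cauchy in probability. Its limit satisfies \eqref{eq_tc}, by (C) and the approximation of $\eta$ by $\E[\eta|\cf_{t'_n}]$.
\end{proof}

Expected Shortfall does not satisfy (S), so the class $\cl$ needs a separate argument. Given $x_1<\dots<x_d$, put $l=x_1-1$, $h=x_d+1$ and $E=\{l,x_1,\dots,x_d,h\}$. For $\theta\in[0,1]$ let
\[
\mu_\theta=\theta\delta_h+(1-\theta)\delta_l,\qquad D_{j,\theta}=\delta_{x_j}-\mu_\theta,\qquad D_\uparrow=\delta_h-\delta_l.
\]
Accepting $x_j$ instead of the lottery $\mu_\theta$ moves the law of the payoff in the direction $D_{j,\theta}$. Let $O$ be the open convex set of laws on $E$ whose masses are all positive and whose mass at $l$ is less than $\eta_0$. By Lemma \ref{lem_law} we can choose $\eta_0>0$ so that the evaluation under consideration is strictly increasing along $D_\uparrow$ on $O$.

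\begin{proposition}\label{prop_law}
If $\phi\in\cl$ has no reversal of size $r$, for some $r>0$, then $\phi$ is entropic.
\end{proposition}

\begin{proof}
Fix $x_1<\dots<x_d$.

\emph{Step 1. Let $O'\subset O$ be open and convex, of $\ell^1$-diameter at most $r$, and let $D=D_{j,\theta}$. If $\phi(z+aD)>\phi(z)$ for some $a>0$ with $z,z+aD\in O'$, then $\phi$ is non-decreasing along $D$ on $O'$.}

Let $y\neq z$ be the first maximizer of $\phi$ on the segment $[z,z+aD]$, and let $y'\in O'$. For small $m>0$, $y$ is the only maximizer on $[y-mD,y]$. Take $A\in\cf_t$ with $P(A)=m$, and $\zeta=x_j$. On $A$, let $\xi_0=\xi_1$ be a lottery with law $\mu_\theta$, independent of $\cf_t$. On $A^c$, distribute $\xi_0$ and $\xi_1$ according to the measures $y-m\delta_{x_j}$ and $y'-m\delta_{x_j}$, in such a way that they differ with probability at most $r$. Then
\[
F_0(S)=\phi\big(y-P(A\setminus S)D\big),\qquad F_1(S)=\phi\big(y'-P(A\setminus S)D\big).
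\]
By Lemma \ref{lem_transfer}, $\phi(y')\ge\phi(y'-sD)$ for all small $s>0$. Since $y'$ is arbitrary and $\phi$ is continuous, the claim follows.

\emph{Step 2. For $\theta\in(0,1)$, $\phi$ is either non-increasing along $D_{j,\theta}$ on the whole of $O$, or non-decreasing along it on the whole of $O$.}

Let $O_+$ be the open set of points near which $\phi$ is non-decreasing along $D_{j,\theta}$. If the first alternative fails, $O_+$ is non-empty by Step 1. Let $O'$ be as in Step 1 and meet $O_+$. For $0\le\theta'<\theta$ we have $D_{j,\theta'}=D_{j,\theta}+(\theta-\theta')D_\uparrow$, so $\phi$ increases strictly along $D_{j,\theta'}$ somewhere in $O'$. By Step 1 it is non-decreasing along $D_{j,\theta'}$ on $O'$. Letting $\theta'\uparrow\theta$ gives $O'\subset O_+$. As $O$ is connected, $O_+=O$.

\emph{Step 3.} Each alternative of Step 2 defines a closed set of values $\theta\in[0,1]$. By monotonicity, one contains $1$ and the other contains $0$. Hence there is $\theta_j$ such that $\phi$ is constant along $D_{j,\theta_j}$ on $O$. Put $u(l)=0$, $u(h)=1$, $u(x_j)=\theta_j$. The $d$ directions $D_{j,\theta_j}$ span the level hyperplanes of $z\mapsto\int u\,dz$. So $\phi$ is a strictly increasing function of $\int u\,dz$ on $O$, and by continuity on its closure. The closure contains all laws on $\{x_1,\dots,x_d\}$.

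As the points $x_j$ are arbitrary, the order induced by $\phi$ on finitely supported laws satisfies the von Neumann--Morgenstern axioms. There is thus a strictly increasing $u:\R\to\R$ with $u(\phi(z))=\int u\,dz$ for all such laws. Its range is an interval, so it is continuous. By cash additivity, each $u(\cdot+c)$ represents the same order, and is therefore a positive affine transform of $u$. The continuous solutions of this classical functional equation are affine or exponential (cf.\ \cite{Aczel}). As $\phi$ is concave, it is entropic on finitely supported laws, and then on $L^\infty$ by (C).
\end{proof}

\subsection{A stopping problem with a discontinuous solution}

Given $L>0$, we call a continuous function $G:[-L,2L]\to\R$ a \emph{valley} if $G(0)=G(L)>G(u)$ for $0<u<L$.

\begin{proposition}\label{prop_valley}
Let $\chi\in\cl$ not be mixture quasi-concave. Then there are a set $E$ as above, an integer $k\le d$, directions $D_j=D_{j,\theta_j}$ for $j\le k$, numbers $0<L\le a$, and a law $z$ on $E$ whose masses are all at least $(k+2)a$, such that
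\[
G(u)=\max_{s\in[0,a]^{k-1}}\chi\Big(z+\sum_{j<k}s_jD_j+uD_k\Big)
\]
is a valley.
\end{proposition}

\begin{proof}
There are laws $\nu_0,\nu_1$ such that the minimum $c$ of $\chi$ on $[\nu_0,\nu_1]$ is less than $\chi(\nu_0)$ and $\chi(\nu_1)$. By rounding, we may assume that they are carried by a finite set $\{x_1,\dots,x_d\}$. By mixing them with a small amount of the uniform law on $E$, we may assume that they belong to $O$. Write a law on $E$ as $(s,v)$, where $s_j$ is the mass at $x_j$ and $v$ is the mass at $h$. Let $(s^0,v^0)$ be the minimizer on the segment which is closest to $\nu_0$.

Since $\chi$ is continuous and strictly increasing in $v$, there is a continuous function $f$ such that $\chi(s,v)-c$ has the sign of $v-f(s)$ near $(s^0,v^0)$. Moving mass from $l$ to $x_j$, or from $x_j$ to $h$, does not decrease $\chi$. Hence the difference quotients of $f$ in each variable lie in $[-1,0]$. If $(\hat s,\hat v)$ is a small positive multiple of $\nu_0-\nu_1$, then
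\[
f(s^0+\hat s)<v^0+\hat v,\qquad f(s^0-\hat s)\le v^0-\hat v,\qquad f(s^0)=v^0.
\]
So $f$ is not convex on any cube centred at $s^0$.

Take such a cube, with small side $a$. Let $k$ be the least index such that, for some values of $s_{k+1},\dots,s_d$, the function $f$ is not convex in $(s_1,\dots,s_k)$ on the cube. Freeze these values, and write $s=(s',u)$ with $u=s_k$. There are interior points $p,q$, with midpoint $m$, such that $f(p)+f(q)<2f(m)$. By minimality of $k$, the function $f(\cdot,m_k)$ is convex. It has a subgradient $-\theta'$ at $m'$, with $\theta'\in[0,1]^{k-1}$. Put
\[
\tilde f(u)=\min_{s'}\{f(s',u)+\theta'\cdot s'\},
\]
the minimum being taken over the cube. Then $\tilde f(m_k)=f(m)+\theta'\cdot m'$, so that $\tilde f(p_k)+\tilde f(q_k)<2\tilde f(m_k)$. In particular $p_k\ne q_k$. Let $-\theta_k\in[-1,0]$ be the slope of the chord of $\tilde f$ between $p_k$ and $q_k$. Choose $b$ with
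\[
\tilde f(p_k)+\theta_kp_k=\tilde f(q_k)+\theta_kq_k<b<\tilde f(m_k)+\theta_km_k.
\]
Put $\theta=(\theta',\theta_k)$. For $s$ in the cube, the laws $z(s)=(s,b-\theta\cdot s)$ are within distance $O(a)$ of $(s^0,v^0)$, and $\partial z/\partial s_j=D_j$. The function $\tilde G(u)=\max_{s'}\chi(z(s',u))$ exceeds $c$ at $p_k$ and $q_k$, and is less than $c$ at $m_k$. Let $(u_0,u_0+L)$ be the component of $\{\tilde G<c\}$ containing $m_k$. Take $z=z(s'_{\min},u_0)$, where $s'_{\min}$ is the lowest corner of the cube. Then $G=\tilde G(u_0+\cdot)$ on $[0,L]$. The condition on the masses holds for small $a$, and it ensures that $G$ is defined on $[-L,2L]$.
\end{proof}

\section{Solvable pairs of risk measures}\label{sec_game}

\begin{theorem}\label{thm_A}
Let $\phi$ be a regular evaluation. Fix $\alpha\in(0,1)$ and an evaluation $\chi\in\cl$ which is not mixture quasi-concave. The following assertions are equivalent.
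\begin{enumerate}
\item[(i)] $\phi$ is time-consistent.
\item[(ii)] The pairs $(\phi,\phi')$ and $(\phi',\phi)$ are solvable for every evaluation $\phi'$.
\item[(iii)] The pair $(\phi,\chi)$ is solvable.
\item[(iv)] For every $e\in L^\infty$, every game option with bounded payoffs, whose buyer uses $\phi$ and whose seller uses $\psi_\alpha(e+\cdot)-\psi_\alpha(e)$, has an $\eps$-equilibrium for every $\eps>0$.
\end{enumerate}
If the filtration is Brownian and $\phi$ is dominated (in which case it is automatically regular), they are also equivalent to:
\begin{enumerate}
\item[(v)] $\phi=\ce^g_{0,T}$ on $L^\infty$, for a Lipschitz driver $g=g(\omega,t,z)$ with $g(\omega,t,0)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_B}
Let $\phi^1,\phi^2\in\cl$. The pair $(\phi^1,\phi^2)$ is solvable if and only if one of the two evaluations is entropic or both are mixture quasi-concave.
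\end{theorem}

\subsection{A preliminary result}

In a \emph{simple game}, agent $i$ has one date $t^i\in(0,T)$ and one event $A_i\in\cf_{t^i}$, with $A_1\cap A_2=\emptyset$. He chooses an $\cf_{t^i}$-measurable set $S_i\subset A_i$ on which to stop. He receives $Z^i_1\in L^\infty(\cf_{t^1})$ on $S_1$, $Z^i_2\in L^\infty(\cf_{t^2})$ on $S_2$, and $Z^i_0\in L^\infty$ elsewhere. This notion is symmetric in the two agents. We say that a game \emph{has no approximate equilibria} if it has no $\eps$-equilibrium for some $\eps>0$.

\begin{lemma}\label{lem_simple}
Assume that each agent's evaluation is either regular or of the form $\chi(e+\cdot)-\chi(e)$, with $\chi\in\cl$ and $e\in L^\infty$. If a simple game has no approximate equilibria, then some Dynkin game with bounded payoffs has none. If $Z^2_k=-Z^1_k$ for $k=0,1,2$, that game can be taken to be a game option.
\end{lemma}

\begin{proof}
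Let $K$ bound all the $|Z^i_k|$ and $|e|$, and put $M=3K+1$. We use the grid $\{0,t^1,t^2,T\}$. A stop of agent $i$ before $T$ is \emph{legal} if it takes place at $t^i$ on $A_i$. Legal stops and the date $T$ pay as in the simple game. Any other stop pays $-M$ to the stopper and $M$ to his opponent. Since $A_1\cap A_2=\emptyset$, we have $X^i\le Y^i$. If $Z^2=-Z^1$, this is a game option.

Suppose that it has $\eps_n$-equilibria, with $\eps_n\to0$. \emph{Correct} each strategy by postponing its illegal stops to $T$. Let $C^i_n$ be the event that the game ends with an illegal stop of agent $i$. If he alone corrects his strategy, his payoff is unchanged outside $C_n^i$ and becomes at least $-K$ everywhere. By (S), or by Lemma \ref{lem_law}(i), $P(C^i_n)\to0$. Hence, by (C), correcting both strategies changes both criteria by $o(1)$.

Any strategy without illegal stops pays at least as much against the opponent's original strategy as against the corrected one, because the two outcomes differ only where the first is $M$. So the corrected pairs are $o(1)$-equilibria of the simple game, a contradiction.
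\end{proof}

\subsection{Construction of approximate equilibria}

We use the moves of Remark \ref{rem_moves}. An agent with rewards $(R_j)$ is \emph{recursive} if there are monotone maps $\ce_j$, from $\cg_{j+1}$-measurable to $\cg_j$-measurable variables, with the following two properties. First, $\ce_j\xi=\ce_j\xi'$ on $A\in\cg_j$ whenever $\xi=\xi'$ on $A$. Second, if the game ends at move $\vartheta$, his criterion is $C_0$, where $C_j=R_j$ on $\{\vartheta=j\}$ and $C_j=\ce_jC_{j+1}$ on $\{\vartheta>j\}$. A regular time-consistent evaluation is recursive, with $\ce_j=\phi_{t_{\lfloor j/2\rfloor}}$. The criteria of \cite{GQ} are recursive as well.

\begin{proposition}\label{prop_one}
If one agent is recursive and the criterion of the other is any bounded function of the stopping time $\vartheta$, then the game has an $\eps$-equilibrium for every $\eps>0$.
\end{proposition}

\begin{proof}
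Let $(R_j)$ be the rewards of the recursive agent. Put $v_{2N}=R_{2N}$ and $c_j=\ce_jv_{j+1}$. Put $v_j=R_j\vee c_j$ at his own moves and $v_j=R_j\wedge c_j$ at the opponent's moves. Let $\sigma^*$ be his first move with $R_j\ge c_j$. (Here and below, a first move is $2N$ if there is none.)

Let $\tau$ be an $\eps$-optimal reply to $\sigma^*$. Put $\tau^*=\tau$ on $\{\tau<\sigma^*\}$. Elsewhere, let $\tau^*$ be the opponent's first move after $\sigma^*$ with $R_j\le c_j$. Then $\tau^*\wedge\sigma^*=\tau\wedge\sigma^*$, so $\tau^*$ is also $\eps$-optimal.

Define $w_j=R_j$ on $\{\tau^*\le j\}$. On $\{\tau^*>j\}$, put $w_j=R_j\vee\ce_jw_{j+1}$ at the recursive agent's moves and $w_j=\ce_jw_{j+1}$ at the others. By monotonicity, no reply to $\tau^*$ yields more than $w_0$. Backward induction gives $w_j\ge v_j$ on $\{j\le\tau^*\}$, with equality on $\{\sigma^*<j\le\tau^*\}$. Thus $\ce_jw_{j+1}\ge c_j>R_j$ at his moves $j<\sigma^*\wedge\tau^*$, while $\ce_jw_{j+1}=c_j\le R_j$ on $\{j=\sigma^*<\tau^*\}$. So $\sigma^*$ attains $w_0$.
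\end{proof}

\begin{proposition}\label{prop_qc}
If $\phi^1,\phi^2\in\cl$ are both mixture quasi-concave, then $(\phi^1,\phi^2)$ is solvable.
\end{proposition}

\begin{proof}
Evaluations are $1$-Lipschitz on $L^\infty$. After rounding down, we may therefore assume that the payoffs take values in a finite set $E$. Let $\Delta$ be the simplex of laws on $E$, and fix $\eps>0$. We first forbid stopping at date $0$.

For $z\in\Delta$, the set $K_i(z)=\{y\in\Delta:\phi^i(y)\ge\phi^i(z)+\eps\}$ is compact and convex, and does not contain $z$. So there is $u\in\R^E$ with $u\cdot(y-z)>0$ for all $y\in K_i(z)$. The graph of $K_i$ is compact, hence the same $u$ works for all points near $z$. A partition of unity gives continuous maps $u_i:\Delta\to\R^E$ and $\gamma>0$ such that
\begin{equation}\label{eq_sep}
u_i(z)\cdot(y-z)\ge3\gamma\qquad\text{for all }z\in\Delta,\ y\in K_i(z).
\end{equation}
Choose finitely many points $z^a\in\Delta^2$ and a partition of unity $(\lambda_a)$ on $\Delta^2$, such that $\lambda_a(z)>0$ implies $|u_i(z_i)-u_i(z_i^a)|_\infty\le\gamma$ for $i=1,2$.

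Backward induction on the moves gives a pair $\tau^a$ which is an equilibrium, conditionally on $\cf_{t_1}$, for the expected utilities $u_1(z^a_1)$ and $u_2(z^a_2)$. Let $y^a\in\Delta^2$ be the pair of laws of the resulting payoffs. Brouwer's theorem gives $z=\sum_a\lambda_a(z)y^a$. Since $\cf_{t_1}$ is atomless, Lyapunov's theorem in the form of \cite{DWW} gives an $\cf_{t_1}$-measurable partition $(C_a)$ with
\[
P\big(C_a\cap\{I^i(\tau^a)=x\}\big)=\lambda_a(z)P\big(I^i(\tau^a)=x\big)\quad\text{for all }a,\ i,\ x\in E.
\]
Play $\tau^a$ on $C_a$. The laws of the payoffs are then $z_1$ and $z_2$. If a deviation of agent $i$ produces the law $y$, the conditional equilibrium property gives $u_i(z_i)\cdot(y-z_i)\le2\gamma$. By \eqref{eq_sep}, he gains less than $\eps$.

We now allow date $0$. If $X^1_0>\phi^1(z_1)$, let agent 1 stop at $0$. Otherwise, if $X^2_0>\phi^2(z_2)$, let agent 2 stop at $0$; agent 1 does not wish to pre-empt him, since $X^1_0\le Y^1_0$. The remaining strategies are kept. In every case we obtain an $\eps$-equilibrium.
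\end{proof}

\subsection{Games without approximate equilibria}

\begin{proposition}\label{prop_none}
Let $\phi$ be regular or in $\cl$, and assume that it has reversals of arbitrarily small size.
\begin{enumerate}
\item[(i)] If $\chi\in\cl$ is not mixture quasi-concave, neither $(\phi,\chi)$ nor $(\chi,\phi)$ is solvable.
\item[(ii)] For every $\alpha\in(0,1)$, assertion (iv) of Theorem \ref{thm_A} fails.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem_simple}, it is enough to construct simple games. We start from a reversal, whose size is specified below. There is $p\in[0,P(A)]$ such that the $\delta$-maximizers of $F_0$ have probability at least $p+\delta$, and those of $F_1$ at most $p-\delta$.

The $\phi$-agent will choose $S\subset A$ at date $t$. His opponent will choose a set $S'$ at date $t'$, inside an event containing $B$. Put $L=P(B)$ and $y=P(S'\cap B)$. We shall obtain the following two properties, for some $0<\kappa<\gamma<L$.
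\begin{enumerate}
\item[(a)] If $y\le\gamma$ (resp.\ $y\ge L-\gamma$), the criterion of the $\phi$-agent is within $\delta/4$ of $F_0(S)$ (resp.\ $F_1(S)$) for all $S$.
\item[(b)] For given $S$ and $y$, the best value of the opponent is $G\big(y+\kappa(P(S)-p)\big)$, where $G$ is a valley.
\end{enumerate}

\emph{These properties exclude approximate equilibria.} Let $(S_n,S'_n)$ be $\eps_n$-equilibria, with $\eps_n\to0$. Along a subsequence, $y_n\to y\in[0,L]$ and $\kappa(P(S_n)-p)\to w\in[-\kappa,\kappa]$. By (b), $y+w$ maximizes $G$ on $[w,L+w]$. This interval contains $0$ or $L$, so $y+w\le0$ or $y+w\ge L$.

In the first case, $w\le0$ and $y\le\kappa<\gamma$. By (a), $S_n$ is eventually a $\delta$-maximizer of $F_0$. Hence $w\ge\kappa\delta$, a contradiction. In the second case, $w\ge0$ and $y>L-\gamma$. Then $S_n$ is eventually a $\delta$-maximizer of $F_1$, so $w\le-\kappa\delta$, again a contradiction.

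\emph{Construction for (i).} Take the data of Proposition \ref{prop_valley} and a reversal of size $L$. Enlarge $B$ inside $A^c$ so that $P(B)=L$, and put $B_k=B$. Choose $B_1,\dots,B_{k-1}\in\cf_{t'}$ of probability $a$, disjoint from each other and from $A\cup B$. The opponent may stop on $B_1\cup\dots\cup B_k$.

The $\phi$-agent receives $\zeta$ on $S$, $\xi_1$ on $S'$ and $\xi_0$ elsewhere. By (C), property (a) holds for small $\gamma$. Fix $\kappa\in(0,\gamma)$.

The opponent receives $x_k$ on $S$ and $x_j$ on $S'\cap B_j$. Where nobody stops, he receives a lottery drawn independently of $\cf_{t'}$. Its law is $\mu_{\theta_j}$ on $B_j$ and $(1-\kappa)\delta_{x_k}+\kappa\mu_{\theta_k}$ on $A$. On the rest of $\Omega$ we choose it so that his payoff has law $z-\kappa pD_k$ when $S=S'=\emptyset$. This is possible, because $A$ and the $B_j$ have total probability at most $(k+1)a$, and $\kappa p\le a$. For general $S,S'$, the law of his payoff is
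\[
z+\sum_{j<k}P(S'\cap B_j)D_j+\big(y+\kappa(P(S)-p)\big)D_k.
\]
This gives (b).

\emph{Construction for (ii).} Take a reversal of size $r<\frac12\min(\alpha,1-\alpha)$. We have $L>0$, since $F_0\ne F_1$. Let $\Gamma$ be an event of probability $\gamma$. Let $\Lambda$ and $\Lambda'$ have the laws $\nu=\frac12(\delta_0+\delta_3)$ and $(1-\kappa)\delta_1+\kappa\nu$. We take $\Gamma$, $\Lambda$, $\Lambda'$ and $\cf_{t'}$ independent.

The seller pays $I=\zeta$ on $S\subset A$ and $I=\xi_1$ on $S'\subset B$. The terminal payment and the endowment are as follows.
\[
\begin{array}{l|cccc}
 & A\cap\Gamma & B\cap\Gamma & (A\cup B)\setminus\Gamma & (A\cup B)^c\\ \hline
\text{terminal payment} & \zeta+1-\Lambda' & \xi_1+1-\Lambda & \xi_0 & \xi_0\\
e & \zeta+1 & \xi_1+1 & K & \xi_0+3-2\I_C
\end{array}
\]
Here $K$ is so large that $e-I\ge3$ in the third column, and $C\subset(A\cup B)^c$ is chosen below. The payments are bounded independently of $\gamma$ and $\kappa$, so (a) holds for small $\gamma$ by (C).

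The seller's position $e-I$ takes its values in $\{0,1\}\cup[3,\infty)$. With $u=y+\kappa(P(S)-p)$, we have
\[
P(e-I=0)=\tfrac\gamma2\big(L+\kappa(P(A)-p)-u\big),\qquad
P(e-I\le1)=P(C)+\gamma P(A\cup B)-P(e-I=0).
\]
Choose $P(C)\in[\alpha-2r,\alpha]$ so that the second expression equals $\alpha+\frac\gamma2(u-\frac L2)$. We have $P(e-I=0)<\alpha<P(e-I\le3)$. Therefore
\[
\alpha\psi_\alpha(e-I)=\alpha-P(e-I=0)+2\big(\alpha-P(e-I\le1)\big)^+=\text{const}+\tfrac\gamma2\big|u-\tfrac L2\big|.
\]
This gives (b).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_A}.} Proposition \ref{prop_one} shows that (i) implies (ii), and (ii) contains (iii) and (iv). If (i) fails, $\phi$ has reversals of arbitrarily small size by Proposition \ref{prop_regular}. Then (iii) and (iv) fail by Proposition \ref{prop_none}. The statement on dominated evaluations is Lemma \ref{lem_bsde}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm_B}.} Sufficiency follows from Propositions \ref{prop_one} and \ref{prop_qc}. Suppose that neither evaluation is entropic and that one of them is not mixture quasi-concave. The other has reversals of arbitrarily small size by Proposition \ref{prop_law}, and Proposition \ref{prop_none}(i) applies. \qed

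\section{Game options with Expected Shortfall}\label{sec_ES}

By Theorem \ref{thm_B}, the pair $(\psi_\alpha,\psi_\beta)$ is never solvable. By Propositions \ref{prop_law} and \ref{prop_none}(ii), even a game option may have no approximate equilibria when the seller has a random endowment. Without endowments the answer changes.

\begin{theorem}\label{thm_C}
Let $\alpha,\beta\in(0,1)$. Consider game options on a finite grid in which the buyer maximizes $\psi_\alpha(I)$ and the seller maximizes $\psi_\beta(-I)$.
\begin{enumerate}
\item[(i)] If $\alpha+\beta\le1$, every such game with integrable $X$ and $Y$ has a Nash equilibrium point. This holds on any filtered probability space.
\item[(ii)] If $\alpha+\beta>1$, then, in the filtration of Section \ref{sec_frame}, some game option with bounded payoffs has no approximate equilibria.
\end{enumerate}
\end{theorem}

\subsection{Thresholds}

We use the moves of Remark \ref{rem_moves}. Let $R_j$ be the payment if the game ends at move $j$, and let $R^*=\max_j|R_j|$. By \eqref{eq_RU}, the buyer chooses a stopping time and a \emph{level} $m$ so as to maximize $\E[I\wedge m]-(1-\alpha)m$. The seller chooses a stopping time and a level $n$ so as to maximize $(1-\beta)n-\E[I\vee n]$.

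We attach to each move $j<2N$ a $\cg_j$-measurable \emph{threshold} $\lambda_j\in[-\infty,+\infty]$. At levels $(m,n)$, the buyer stops at his move $j$ if $m\le\lambda_j$, and the seller stops at his move $j$ if $n\ge\lambda_j$. Let $I_j(m,n)$ be the resulting payment when the play starts at move $j$.

The thresholds are defined backwards. Suppose that $\lambda_i$ is known for $i>j$, and put
\[
\pi_j(c)=P\big(I_{j+1}(c,c)>c\,\big|\,\cg_j\big),\qquad
w_j(b)=b-\int_{-\infty}^b(1-\pi_j(c))\,dc,\qquad
\bar w_j(b)=b+\int_b^\infty\pi_j(c)\,dc.
\]
All conditional quantities are computed from a regular conditional law of $(R_i,\lambda_i)_{i>j}$ given $\cg_j$. The integrals are finite, since $|I_{j+1}|\le R^*$. Note that $\pi_j$ need not be monotone, because the strategies vary with $c$.

The functions $w_j$ and $\bar w_j$ are continuous and non-decreasing, and their derivatives add up to $1$. Hence
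\begin{equation}\label{eq_parity}
w_j(b)+\bar w_j(b)=b+v_j,\qquad\text{where }v_j=w_j(+\infty)=\bar w_j(-\infty).
\end{equation}
We set
\[
\lambda_j=\sup\{b:w_j(b)\le R_j\}\ \text{ at a buyer's move},\qquad
\lambda_j=\inf\{b:\bar w_j(b)\ge R_j\}\ \text{ at a seller's move}.
\]
Since $w_j(b)\le b\le\bar w_j(b)$, we have $\lambda_j\ge R_j$ at the buyer's moves and $\lambda_j\le R_j$ at the seller's. Finally, let
\[
u_j(b)=b-\int_{-\infty}^bP\big(I_j(c,c)\le c\,\big|\,\cg_j\big)\,dc.
\]
Then $u_{2N}(b)=R_{2N}\wedge b$ and $w_j(b)=\E[u_{j+1}(b)|\cg_j]$.

\begin{lemma}\label{lem_u}
\begin{enumerate}
\item[(i)] At a buyer's move, $u_j(b)=\max\{R_j\wedge b,w_j(b)\}$. This equals $R_j\wedge b$ for $b\le\lambda_j$ and $w_j(b)$ for $b\ge\lambda_j$.
\item[(ii)] At a seller's move, $u_j(b)=R_j\wedge b$ if $\lambda_j=-\infty$, and $w_j(b)\le u_j(b)\le R_j\wedge b$ otherwise.
\item[(iii)] Suppose that the play starts at move $j$ and that the seller stops at his first move with threshold $-\infty$. Then $\E[I\wedge b|\cg_j]\le u_j(b)$ for every $b\in\R$ and every strategy of the buyer.
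\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $b\le\lambda_j$ we have $u_j(b)=R_j\wedge b\ge w_j(b)$. If $\lambda_j$ is finite, then $u_j(\lambda_j)=R_j=w_j(\lambda_j)$, and the two functions have the same derivative beyond $\lambda_j$.

(ii) The case $\lambda_j=-\infty$ is clear. Otherwise $\bar w_j(\lambda_j)=R_j$, so $v_j\le R_j$. For $b\le\lambda_j$ we have $u_j(b)=w_j(b)\le b=R_j\wedge b$. For $b\ge\lambda_j$, \eqref{eq_parity} gives
\[
u_j(b)=w_j(\lambda_j)+R_j\wedge b-\lambda_j=R_j\wedge b+v_j-R_j\le R_j\wedge b,
\]
and also $w_j(b)=b+v_j-\bar w_j(b)\le b+v_j-R_j\vee b=u_j(b)$.

(iii) This follows from (i) and (ii) by backward induction.
\end{proof}

\begin{remark}
Letting $b\to\infty$ above shows that $v_j$ is the continuation value of the classical zero-sum game under $P$. At a seller's move, $\lambda_j=-\infty$ if and only if $v_j\ge R_j$. The strategy in (iii) is thus the risk-neutral cancellation rule. It serves as a threat at all levels $b$ at once.
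\end{remark}

\begin{lemma}\label{lem_mono}
If $m\le m'\le c\le n\le n'$, then $\{I_j(m,n)>c\}\subset\{I_j(m',n')>c\}$.
\end{lemma}

\begin{proof}
Suppose that the play at levels $(m',n')$ ends at move $i$, with $R_i\le c$. If the play at levels $(m,n)$ ends at a move $i'<i$, then $i'$ is a buyer's move and $\lambda_{i'}<m'$. In that case $R_{i'}\le\lambda_{i'}<c$. Otherwise it reaches move $i$, and it ends there: at a buyer's move $m\le m'\le\lambda_i$, and at a seller's move $\lambda_i\le R_i\le c\le n$. In both cases $I_j(m,n)\le c$.
\end{proof}

\subsection{Construction of a Nash equilibrium point}

Fix $m\le n$. Let $\vartheta$ be the move at which the play at levels $(m,n)$ ends, and let $I^*=I_0(m,n)$. We define a pair $(\tau_1^*,\tau_2^*)$ as follows.
\begin{itemize}
\item If $\vartheta$ is a buyer's move, the buyer stops at $\vartheta$. The seller stops at his first later move with threshold $-\infty$.
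\item If $\vartheta$ is a seller's move, the seller stops at $\vartheta$. The buyer stops at his first later move with threshold $+\infty$.
\item If $\vartheta=2N$, both stop at $2N$.
\end{itemize}

\begin{proposition}\label{prop_dev}
Let $b\in\R$. If $I$ results from any strategy of the buyer against $\tau_2^*$, then
\begin{equation}\label{eq_dev1}
\E[I\wedge b]\le\E[I^*\wedge m]+\int_m^bP\big(I_0(c,c\vee n)>c\big)\,dc.
\end{equation}
If $I$ results from any strategy of the seller against $\tau_1^*$, then
\begin{equation}\label{eq_dev2}
\E[I\vee b]\ge\E[I^*\vee n]+\int_n^bP\big(I_0(c\wedge m,c)\le c\big)\,dc.
\end{equation}
The integrals are oriented.
\end{proposition}

\begin{proof}
Put
\[
U_j(b)=\E[I_j(m,n)\wedge m\,|\,\cg_j]+\int_m^bP\big(I_j(c,c\vee n)>c\,\big|\,\cg_j\big)\,dc.
\]
Define $V_j$ by the same formula, with $I_{j+1}$ in place of $I_j$. Then $V_j(b)=\E[U_{j+1}(b)|\cg_j]$, and $V_j$ is continuous and non-decreasing. On $\{\tau^*_2\ge j\}$, let $Q_j(b)$ be the largest value of $\E[I\wedge b|\cg_j]$ which the buyer can obtain from move $j$ on, against $\tau_2^*$. Clearly $Q_j(b)\le b$. We prove by backward induction that
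\[
U_j\ge u_j\ \text{ on }\Omega,\qquad\qquad Q_j\le U_j\ \text{ on }\{\vartheta\ge j\}.
\]
For $j=2N$ the three functions equal $R_j\wedge b$. Let $j<2N$. The induction hypothesis gives $V_j\ge w_j$. It also gives $\E[Q_{j+1}(b)|\cg_j]\le b\wedge V_j(b)$ on $\{\vartheta>j\}$. There are four cases, in which the statements on $Q_j$ are meant on $\{\vartheta\ge j\}$.

\emph{Seller's move, $\lambda_j\le n$.} The seller stops at every level $c\vee n$. So $U_j(b)=R_j\wedge b=Q_j(b)$, and $U_j\ge u_j$ by Lemma \ref{lem_u}(ii).

\emph{Seller's move, $\lambda_j>n$.} We claim that $U_j-V_j=u_j-w_j$. Both sides vanish on $(-\infty,\lambda_j]$, because $m\le n<\lambda_j$. For $c>\lambda_j$ we have $c\vee n=c$, so both sides have derivative $\I_{\{R_j>c\}}-\pi_j(c)$. This proves the claim. Hence $U_j\ge u_j$, and Lemma \ref{lem_u}(ii) gives $U_j\ge V_j\ge Q_j$.

\emph{Buyer's move, $\lambda_j\ge m$.} For $b\le\lambda_j$ we have $U_j(b)=R_j\wedge b=u_j(b)$. By Lemma \ref{lem_mono}, the derivative of $U_j$ is at least that of $u_j$. So $U_j\ge u_j$. If the buyer does not stop here, the seller carries out his threat. Hence $Q_j\le u_j\le U_j$ by Lemma \ref{lem_u}(iii).

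\emph{Buyer's move, $\lambda_j<m$.} We have
\[
U_j(b)=V_j(b)\ \text{ for }b\ge\lambda_j,\qquad U_j(b)=R_j\wedge b+V_j(\lambda_j)-R_j\ \text{ for }b\le\lambda_j.
\]
Since $V_j\ge w_j$ and $w_j(\lambda_j)=R_j$, Lemma \ref{lem_u}(i) gives $U_j(b)\ge u_j(b)\ge R_j\wedge b$. In particular $U_j(b)\ge b$ for $b\le R_j$. For $R_j\le b\le\lambda_j$ we have $U_j(b)=V_j(\lambda_j)\ge V_j(b)$. Therefore, for all $b$,
\[
U_j(b)\ge\max\{R_j\wedge b,\ b\wedge V_j(b)\}\ge Q_j(b).
\]

This completes the induction. Taking expectations at $j=0$ gives \eqref{eq_dev1}.

The argument does not depend on which agent owns which moves. Replace $R$ by $-R$ and exchange the agents. Then $w_j(b)$ becomes $-\bar w_j(-b)$, the thresholds change sign, and $(m,n)$ becomes $(-n,-m)$. Strict and weak inequalities between a payment and $c$ give the same integrals, since for each $\omega$ they differ only for $c\in\{R_0,\dots,R_{2N}\}$. So \eqref{eq_dev1} becomes \eqref{eq_dev2}.
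\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_C}(i).} For $b,m,n\in\R$ put
\[
H_1(b,n)=\int_0^b\Big[P\big(I_0(c,c\vee n)>c\big)-(1-\alpha)\Big]dc,\qquad
H_2(b,m)=\int_0^b\Big[P\big(I_0(c\wedge m,c)>c\big)-\beta\Big]dc.
\]
Since $|I_0|\le R^*$, there is $K$, independent of $m$ and $n$, such that both integrands are positive for $c\le-K$ and negative for $c\ge K$. So $H_1(\cdot,n)$ and $H_2(\cdot,m)$ have largest maximizers $b_1(n),b_2(m)\in[-K,K]$. By Lemma \ref{lem_mono}, the integrands are non-decreasing in $n$ and in $m$ respectively. Hence $b_1$ and $b_2$ are non-decreasing. By Tarski's theorem, $b_2\circ b_1$ has a fixed point $n\in[-K,K]$. Put $m=b_1(n)$.

Suppose that $m>n$. For $c\in[n,m]$, both integrands involve the same probability $P(I_0(c,c)>c)$. As $\beta\le1-\alpha$,
\[
H_2(m,m)-H_2(n,m)\ge H_1(m,n)-H_1(n,n)\ge0.
\]
This is impossible, since $n$ is the largest maximizer of $H_2(\cdot,m)$. Thus $m\le n$, and Proposition \ref{prop_dev} applies.

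For any deviation of the buyer and any $b$, \eqref{eq_dev1} and \eqref{eq_RU} give
\[
\E[I\wedge b]-(1-\alpha)b\le\E[I^*\wedge m]-(1-\alpha)m+H_1(b,n)-H_1(m,n)\le\alpha\psi_\alpha(I^*).
\]
For any deviation of the seller and any $b$, \eqref{eq_dev2} and \eqref{eq_RU} give
\[
(1-\beta)b-\E[I\vee b]\le(1-\beta)n-\E[I^*\vee n]+H_2(b,m)-H_2(n,m)\le\beta\psi_\beta(-I^*).
\]
Maximizing over $b$, we conclude that $(\tau_1^*,\tau_2^*)$ is a Nash equilibrium point. \qed

\subsection{The case $\alpha+\beta>1$}

\noindent\textbf{Proof of Theorem \ref{thm_C}(ii).} We construct a simple game with $t^1=t^2=t$ and $P(A_1)=P(A_2)=a$. All lotteries are independent of $\cf_t$.
\begin{itemize}
\item On $A_1$, exercise pays $1$. Otherwise the payment is $0$ or $2$, with probabilities $\frac13$ and $\frac23$.
\item On $A_2$, cancellation pays $2$. Otherwise the payment is $0$ or $3$, with probabilities $\frac25$ and $\frac35$.
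\end{itemize}
Put $u=P(S_1)-\frac a2$ and $v=P(S_2)-\frac a2$. The numbers $1-\beta$, $\alpha+\beta-1$ and $1-\alpha$ are positive. For small $a$ we can therefore choose a $\{0,1,2\}$-valued payment on the rest of $\Omega$ such that
\[
P(I=0)=1-\beta-\tfrac u3-\tfrac{2v}5,\qquad P(I\le1)=\alpha+\tfrac{2u}3-\tfrac{2v}5,\qquad P(I=3)=\tfrac{3a}{10}-\tfrac{3v}5.
\]
For small $a$ we obtain
\begin{align*}
\alpha\psi_\alpha(I)&=\sum_{k=0}^2\big(\alpha-P(I\le k)\big)^+=\text{const}+\tfrac{3v}5+\big|\tfrac u3-\tfrac v5\big|,\\
\beta\psi_\beta(-I)&=-\sum_{k=0}^2\beta\wedge P(I>k)=\text{const}+\tfrac u2+\big|\tfrac u6+\tfrac v5\big|.
\end{align*}
A best reply of the buyer has $|u|=\frac a2$ and $uv\le0$. A best reply of the seller has $|v|=\frac a2$ and $uv\ge0$. So there is no equilibrium in the square $[-\frac a2,\frac a2]^2$, and by compactness there are no approximate equilibria. Lemma \ref{lem_simple} turns this game into a game option. \qed

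\section{Further developments}\label{sec_further}

The existence results give approximate equilibria in continuous time. Suppose that $X^i\le Y^i$ have continuous paths on $[0,T]$, with $X^i_T=Y^i_T$, and let $\varpi$ be their largest oscillation over a cell of the grid. Against a strategy with values in the grid, rounding an arbitrary stopping time up to the grid lowers the deviator's payoff by at most $\varpi$. For bounded payoffs and a solvable pair, (C) then gives $\eps$-equilibria among all stopping times. For Expected Shortfall with $\alpha+\beta\le1$, the equilibrium of Theorem \ref{thm_C} is an $\eps$-equilibrium of the continuous-time game option, with $\eps=\E[\varpi]/(\alpha\wedge\beta)$. This tends to $0$ with the mesh when $\sup_t(|X_t|+|Y_t|)$ is integrable.

All equilibria in this paper are taken from the point of view of time $0$, as in \cite{GQ}. Those of Proposition \ref{prop_one} and Theorem \ref{thm_C} rely on threats, and we make no claim of subgame perfection. We leave two questions open. The first is whether Theorem \ref{thm_C}(i) holds with exact equilibria in continuous time. The second is to find all pairs in $\cl$ for which every game option has approximate equilibria. By Theorem \ref{thm_C}, this class is strictly larger than the class of Theorem \ref{thm_B}.

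\appendix
\section{Appendix}

\begin{lemma}\label{lem_law}
Let $\chi\in\cl$.
\begin{enumerate}
\item[(i)] If $\xi\ge l$, $\xi'=\xi$ outside an event $C$, and $\xi'\le l-1$ on $C$, then $\chi(\xi')\le\chi(\xi)-P(C)$.
\item[(ii)] For $\eta_0$ small enough, $\chi$ is strictly increasing along $D_\uparrow$ on the set $O$ of Section \ref{sec_one}.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Phi_\xi(s)=\int_0^sq_\xi$. We use the following fact \cite[Section 4.5]{FS}. On an atomless space, a concave law-invariant monetary evaluation which is continuous from above satisfies $\chi(\xi')\le\chi(\xi)$ whenever $\Phi_{\xi'}\le\Phi_\xi$ on $[0,1]$.

(i) By monotonicity we may assume that $\xi=l$ and $\xi'=l-1$ on $C$. With $p=P(C)$, we have $\Phi_{\xi'+p}(s)=\Phi_\xi(s)-s\wedge p+sp\le\Phi_\xi(s)$.

(ii) By cash additivity we may assume $l=0$. Let $\xi$ and $\xi'$ have laws $z$ and $z-\eps D_\uparrow$ in $O$, with $\eps>0$. Since $\Phi_\xi$ is convex and non-decreasing,
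\[
\Phi_{\xi'}(s)=\Phi_\xi\big((s-\eps)^+\big)\le(1-\eps)\Phi_\xi(s).
\]
So $\chi(\xi')\le\chi((1-\eps)\xi)$. We have $\xi\ge1$ outside an event of probability less than $\eta_0$. By (C), for $\eta_0$ small and uniformly in $z$,
\[
\chi(2\xi)\ge\chi(\xi+\I_{\{\xi\ge1\}})\ge\chi(\xi)+\tfrac12.
\]
The concavity of $s\mapsto\chi(s\xi)$ now gives $\chi((1-\eps)\xi)\le\chi(\xi)-\eps/2$.
\end{proof}

\begin{lemma}\label{lem_bsde}
In the Brownian filtration, a dominated evaluation $\phi$ is regular. It is time-consistent if and only if it satisfies assertion (v) of Theorem \ref{thm_A}.
\end{lemma}

\begin{proof}
We have $\ce^\mu_{0,T}=\sup_Q\E_Q$, the supremum being over the measures whose Girsanov kernels are bounded by $\mu$. Their densities and inverse densities are bounded in $L^2$. Hence
\[
\phi(\xi+\delta\I_C)-\phi(\xi)\ge\delta\inf_QQ(C)\ge c\,\delta P(C)^2
\]
for some $c>0$, which gives (S). If (v) holds, then \eqref{eq_tc} holds with $\phi_t=\ce^g_{t,T}$.

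Conversely, let $\phi$ be time-consistent. The identity $\phi_t(\xi+b)=\phi_t(\xi)+b$ holds for constants $b$ by uniqueness. It extends to simple $\cf_t$-measurable $b$ by locality, and to $b\in L^\infty(\cf_t)$ by monotonicity. Take $b=\phi_t(\eta)+\ce^\mu_{t,T}(\xi-\eta)$ and $A=\{\phi_t(\xi)>b\}$. Then
\[
\phi\big((\phi_t(\xi)-b)\I_A\big)=\phi\big((\xi-b)\I_A\big)
\le\phi\big((\eta-\phi_t(\eta))\I_A\big)+\ce^\mu_{0,T}\big((\xi-\eta-\ce^\mu_{t,T}(\xi-\eta))\I_A\big)=0.
\]
By (S), $P(A)=0$. Thus $\phi_t(\xi)-\phi_t(\eta)\le\ce^\mu_{t,T}(\xi-\eta)$, and $\phi$ and $\phi_t$ extend continuously to $L^2(\cf_T)$.

The extension is strictly monotone, preserves constants and is dominated by $\ce^\mu_{0,T}$. It satisfies $\phi(\xi\I_A)=\phi(\phi_t(\xi)\I_A)$ for $A\in\cf_t$, and $\phi_t(\xi+b)=\phi_t(\xi)+b$ for $b\in L^2(\cf_t)$. Theorem 7.1 of \cite{CHMP} states that a functional with these properties equals $\ce^g_{0,T}$, for a Lipschitz driver $g(\omega,t,z)$ with $g(\omega,t,0)=0$.
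\end{proof}

\end{document}
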